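# HIERARCHICAL FIXED POINT PROBLEMS FOR A FINITE FAMILY OF NONEXPANSIVE MAPPINGS BEYOND HILBERT SPACES: CONVERGENCE AND COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality defined by a nonexpansive mapping $f$ on the nonempty common fixed point set of nonexpansive mappings $T_1,\dots,T_N$. The mappings act on a bounded, complete, uniformly convex Busemann space, such as a bounded closed convex subset of $L^p$, $1<p<\infty$, or of a complete CAT(0) space. Our method combines Halpern's iteration with a discrepancy principle. If the modulus of convexity is of power type $q$, then $n$ evaluations of each mapping give a point with variational gap at most $O(1/n)$ and fixed point residual $O((\log n/n)^{1/q})$. No error bound is assumed. For $N\ge2$ in infinite-dimensional $L^p$, where $q=\max\{p,2\}$, the first rate is optimal and the second is optimal up to the logarithm, even among randomized methods. For $N=1$ in these spaces we find the trade-off between the two errors up to a logarithm. The method converges strongly when the space is also uniformly smooth and $f$ is a contraction, which extends the conclusion of a theorem of Bnouhachem, Ansari and Yao. In bounded complete CAT(−1) spaces it converges strongly for every nonexpansive $f$.

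**Key Words and Phrases:** Hierarchical fixed point problem, nonexpansive mapping, uniformly convex space, Halpern iteration, discrepancy principle, oracle complexity.

**2020 Mathematics Subject Classification:** 47H09, 47J20, 47J26, 53C23, 90C60.

## 1. Introduction

In what follows $(C,d)$ is a complete Busemann space, and $(1-t)x\oplus ty$ is the point of the geodesic from $x$ to $y$ at distance $t\,d(x,y)$ from $x$. The reader may think of a closed convex subset of $L^p$, $1<p<\infty$, with the usual convex combinations. The mappings $f,T_1,\dots,T_N:C\to C$ are nonexpansive, $F(T)$ denotes the fixed point set of $T$, and we assume that $\Omega=\bigcap_{i=1}^NF(T_i)\neq\emptyset$. We write $f_sx=(1-s)x\oplus sfx$.

The hierarchical fixed point problem asks for $z\in\Omega$ such that
$$d(z,y)\le d(f_sz,y),\qquad \forall y\in\Omega,\ \forall s\in[0,1]. \tag{1.1}$$
In a smooth Banach space with normalized duality mapping $J$, this is the variational inequality
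$$\langle z-fz,J(z-y)\rangle\le0,\qquad\forall y\in\Omega. \tag{1.2}$$
We measure the quality of a point $x\in C$ by its *residual* and its *gap*,
$$r(x)=\max_{1\le i\le N}d(x,T_ix),\qquad G(x)=\sup_{y\in\Omega}\ \sup_{0<s\le1}\frac{d(x,y)^2-d(f_sx,y)^2}{2s}.$$
Thus $z$ solves (1.1) exactly when $r(z)=0$ and $G(z)\le0$. In a smooth Banach space, $G(x)=\sup_{y\in\Omega}\langle x-fx,J(x-y)\rangle$. The gap can be negative outside $\Omega$, and our guarantees bound it from above. A *sweep* is an evaluation of $f,T_1,\dots,T_N$ at one point of $C$.

Bnouhachem, Ansari and Yao [1] considered (1.2) in a Hilbert space, with $f$ a contraction. Their main theorem asserts the strong convergence of a two-step version of Moudafi's viscosity method [14], built from products of averaged mappings (see also Remark 3.2). It gives no rate. For a contraction $f$, viscosity methods are also known to converge in uniformly smooth Banach spaces [24] and in CAT(0) spaces [22].

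The problem with a merely nonexpansive $f$ is posed in [1] but not solved there. In Hilbert spaces, Maingé and Moudafi [12] and Xu [25] approached it through a second regularization, using additional regularity assumptions or iterated limits.

Rates have recently been obtained for hierarchical monotone variational inequalities. Samadi and Yousefian [21] and Dvurechensky et al. [7] bound the lower-level and upper-level gaps of averaged iterates by $O(n^{-\delta})$ and $O(n^{-(1-\delta)})$, where $0<\delta<1$. Under a summability condition, Boţ et al. [2] obtain the first order for the residual of the last iterate and the second for the absolute gap of an average. These analyses rest on monotonicity with respect to a bilinear pairing. That structure is not available for mappings that are nonexpansive in a non-Euclidean metric, since $J$ in (1.2) is nonlinear.

Here we give a method whose analysis uses only the convexity of the distance function. We prove the following.

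- If $C$ is bounded and uniformly convex, the method bounds $r$ and $G$ at one and the same point, for every nonexpansive $f$ (Theorem 3.1). For a modulus of power type $q$, $n$ sweeps give $G\le O(1/n)$ and $r=O((\log n/n)^{1/q})$.
- If $C$ is also uniformly smooth, all asymptotic centres of the outputs solve (1.1). The outputs converge strongly if $f$ is a contraction, in which case $C$ may be unbounded, or if $C$ is a bounded CAT(−1) space (Theorem 3.2).
- On convex sets of diameter at most one in an infinite-dimensional $L^p$, $1<p<\infty$, the worst-case number of sweeps needed for $r\le\eta$ and $G\le\varepsilon$ has order
$$\frac1\varepsilon+\frac1{\eta^{q}}\quad(N\ge2),\qquad\frac1\varepsilon+\min\Big\{\frac1{\eta^{q}},\frac1{\eta\varepsilon}\Big\}\quad(N=1),$$
up to a factor $\log(1/\eta)$ in the second term. Here $N$ is fixed and $q=\max\{p,2\}$ (Theorem 3.3).

We know of no earlier rates for (1.1) with nonexpansive $f$ outside Hilbert spaces.

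Several ingredients are borrowed. The inner loop is Halpern's iteration [10], with the estimate of Sabach and Shtern [19]. Choosing a regularization parameter so that a residual reaches a prescribed level is Morozov's discrepancy principle [13]. Bisection has been used in convex bilevel minimization, for instance by Zhang et al. [26]. There it acts on objective values, which (1.1) does not have. Our point is that, by uniform convexity, a residual that is *not too small* absorbs the error of the inner loop and forces the gap to be nonpositive.

## 2. Preliminaries

We refer to [3] for geodesic spaces and to [11] for moduli of convexity and smoothness.

**Definition 2.1.** A geodesic space is a *Busemann space* if $t\mapsto d(\gamma(t),\gamma'(t))$ is convex for any two constant-speed geodesics $\gamma,\gamma'$ defined on $[0,1]$.

In such a space geodesics are unique, balls are convex, and $x\mapsto(1-t)Sx\oplus tS'x$ is nonexpansive whenever $S$ and $S'$ are.

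**Definition 2.2.** We call $C$ *uniformly convex* if for all $0<\eta\le D$ there is a number $\psi(D,\eta)\in(0,\eta/2]$ such that
$$d\big(\tfrac12x\oplus\tfrac12v,y\big)\le\max\{d(x,y),d(v,y)\}-\psi(D,\eta) \tag{2.1}$$
whenever $d(x,y)\le D$, $d(v,y)\le D$ and $d(x,v)\ge\eta$. The modulus $\psi$ is of *power type* $q$ if $\psi(D,\eta)\ge cD(\eta/D)^q$ for some constant $c>0$.

**Definition 2.3.** We call $C$ *uniformly smooth* if for each $D>0$ there is a function $\omega\ge0$ with $\omega(s)/s\to0$ as $s\downarrow0$ such that
$$d(x',y)^2+d(x,y')^2\le d(x,y)^2+d(x',y')^2+\omega(s) \tag{2.2}$$
whenever $d(x,y)\le D$, $d(x,x')\le s$ and $d(y,y')\le s$.

A related notion of nonlinear smoothness is due to Pinto [17]. We have two classes of spaces in mind.

*Banach spaces.* Let $C$ be a closed convex subset of a uniformly convex Banach space $X$ with modulus $\delta_X$. Then one may take $\psi(D,\eta)=D\delta_X(\eta/D)$. To see this, let $\rho$ be the maximum in (2.1), move $y$ directly away from $(x+v)/2$ by the distance $D-\rho$, and apply the definition of $\delta_X$ in the ball of radius $D$ about the new point. If $X$ is uniformly smooth, then $\|w+a\|^2=\|w\|^2+2\langle a,Jw\rangle+o(\|a\|)$ uniformly for $\|w\|\le D$, and expanding at $w=x-y$ gives (2.2). The space $L^p$, $1<p<\infty$, is uniformly smooth and has a modulus of convexity of power type $\max\{p,2\}$.

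*CAT(0) spaces.* These are Busemann spaces and satisfy
$$d((1-s)x\oplus sv,y)^2\le(1-s)d(x,y)^2+s\,d(v,y)^2-s(1-s)d(x,v)^2. \tag{2.3}$$
Hence one may take $\psi(D,\eta)=\eta^2/(8D)$. Estimating $d(x',y)$ through the midpoint of $x$ and $y'$ and using (2.3), we get
$$d(x',y)^2+d(x,y')^2\le d(x,y)^2+d(x',y')^2+d(x,x')^2+d(y,y')^2, \tag{2.4}$$
so (2.2) holds with $\omega(s)=2s^2$. A CAT(−1) space, such as a real hyperbolic space of any dimension or an $\mathbb R$-tree, is CAT(0). With $a=d(x,v)$, it also satisfies
$$\sinh a\,\cosh d((1-s)x\oplus sv,y)\le\sinh((1-s)a)\cosh d(x,y)+\sinh(sa)\cosh d(v,y). \tag{2.5}$$

The next three lemmas are known. We prove the first two in the form we need.

**Lemma 2.1.** (cf. [4, 19]) *Let $\operatorname{diam}C\le D$, let $U:C\to C$ be nonexpansive, and let $w_0=u\in C$ and $w_{j+1}=\frac2{j+3}u\oplus\frac{j+1}{j+3}Uw_j$. Then*
$$d(w_{j+1},w_j)\le\frac{2D}{j+3},\qquad d(w_j,Uw_j)\le\frac{4D}{j+3},\qquad\forall j\ge0.$$

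*Proof.* Put $s_j=d(w_{j+1},w_j)$, so that $s_0\le D/3$. For $j\ge1$, compare both $w_{j+1}$ and $w_j$ with $\frac2{j+2}u\oplus\frac j{j+2}Uw_j$. By induction,
$$s_j\le\frac j{j+2}s_{j-1}+\frac{2D}{(j+2)(j+3)}\le\frac{2D}{j+3}\cdot\frac{j^2+4j+2}{(j+2)^2}\le\frac{2D}{j+3}.$$
The second estimate follows because $d(w_{j+1},Uw_j)\le2D/(j+3)$. □

**Lemma 2.2.** (cf. [8]) *Let $C$ be bounded and uniformly convex, let $\{x_n\}\subset C$, let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and put $\phi(v)=\lim_{\mathcal U}d(x_n,v)$.*

(a) *The function $\phi$ has a unique minimizer $z$, and every minimizing sequence converges to $z$.*

(b) *If $T:C\to C$ is nonexpansive and $d(x_n,Tx_n)\to0$, then $\phi\circ T\le\phi$ and $Tz=z$.*

(c) *Every nonexpansive self-mapping of a nonempty closed convex subset of $C$ has a fixed point.*

We call $z$ the *asymptotic centre* of $\{x_n\}$ along $\mathcal U$.

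*Proof.* The function $\phi$ is convex and $1$-Lipschitz. If $D\ge\operatorname{diam}C$ and $d(v,v')\ge\eta>0$, then (2.1) gives
$$\inf\phi\le\max\{\phi(v),\phi(v')\}-\psi(D,\eta).$$
So minimizing sequences are Cauchy and there is at most one minimizer, which proves (a). Part (b) follows from $d(x_n,Tv)\le d(x_n,Tx_n)+d(x_n,v)$ and uniqueness. For (c), apply Lemma 2.1 and (b) within the subset. □

**Lemma 2.3.** [20] *Let $C$ be a complete CAT(0) space and let $U:C\to C$ be nonexpansive with $F(U)\ne\emptyset$. Suppose that $\alpha_j\in(0,1)$, $\alpha_j\to0$, $\sum\alpha_j=\infty$ and $\sum|\alpha_{j+1}-\alpha_j|<\infty$. Then, for any $u,w_0\in C$, the sequence $w_{j+1}=\alpha_ju\oplus(1-\alpha_j)Uw_j$ converges to a fixed point of $U$.*

## 3. Main Results

In this section $C$ is uniformly convex with modulus $\psi$. Define
$$S_ix=\tfrac12x\oplus\tfrac12T_ix,\qquad W_1=S_1,\qquad W_ix=\tfrac{i-1}iW_{i-1}x\oplus\tfrac1iS_ix,\qquad W=W_N.$$
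In a Banach space, $W=\frac12\big(I+\frac1N\sum_iT_i\big)$. Fix $u\in C$. For $t\in[0,\frac12]$ put $U_tx=(1-t)Wx\oplus tfx$ and
$$w_0(t)=u,\qquad w_{j+1}(t)=\frac2{j+3}u\oplus\frac{j+1}{j+3}U_tw_j(t). \tag{3.1}$$
The mappings $W$ and $U_t$ are nonexpansive, and the function $r$ is $2$-Lipschitz.

**Algorithm 3.1.** Given $0<\eta\le D$, let $k=\lceil8ND/\psi(D,\eta)\rceil$ and $L=\lceil2\log_2k\rceil$, and choose an integer $m\ge k$. Compute $w_k(\frac12)$.

(A) If $r(w_k(\frac12))<\eta$, set $t=\frac12$ and continue (3.1). Let $j$ be the first index in $(k,m]$ with $r(w_j(\frac12))\ge\eta$. If there is none, let $j=m$.

(B) If $r(w_k(\frac12))\ge\eta$, start from $[a,b]=[0,\frac12]$ and repeat the following $L$ times: with $t'=(a+b)/2$, replace $b$ by $t'$ if $r(w_k(t'))\ge\eta$, and replace $a$ by $t'$ otherwise. Then set $t=b$ and $j=k$.

The output is $\hat x=U_tw_j(t)$.

The analysis rests on three lemmas. The second is the key estimate.

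**Lemma 3.1.** *Let $\operatorname{diam}C\le D$, $x\in C$ and $y\in\Omega$, and put $\Delta(x,y)=d(x,y)-d(Wx,y)$. Then $\Delta(x,y)\ge0$. If $r(x)\ge\eta>0$, then $\Delta(x,y)\ge\psi(D,\eta)/N$. In particular, $F(W)=\Omega$.*

*Proof.* Convexity of the distance gives $d(Wx,y)\le\frac1N\sum_id(S_ix,y)$ and $d(S_ix,y)\le d(x,y)$. If $d(x,T_ix)\ge\eta$, then (2.1) improves the last inequality by $\psi(D,\eta)$, since $d(T_ix,y)\le d(x,y)\le D$. □

**Lemma 3.2.** *Let $x\in C$, $t\in(0,\frac12]$, $w=U_tx$ and $e=d(x,w)$. Then*
$$d(w,y)-d(f_sw,y)\le\frac st\big(e-(1-t)\Delta(x,y)\big),\qquad\forall y\in\Omega,\ \forall s\in[0,1]. \tag{3.2}$$

*Proof.* Let $\gamma:[0,1]\to C$ be the geodesic from $Wx$ to $fx$, and put $g(\theta)=d(\gamma(\theta),y)$. Then $g$ is convex, $\gamma(t)=w$, and
$$g(t)-g(0)\ge d(x,y)-e-d(Wx,y)=\Delta(x,y)-e.$$
Let $\theta=t+s(1-t)$. By convexity,
$$g(\theta)-g(t)\ge\frac{s(1-t)}t\big(\Delta(x,y)-e\big).$$
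Since $\gamma(\theta)=(1-s)w\oplus sfx$, we have $d(\gamma(\theta),f_sw)\le s\,d(fx,fw)\le se$. Therefore
$$d(w,y)-d(f_sw,y)\le g(t)-g(\theta)+se\le\frac{s(1-t)}t\big(e-\Delta(x,y)\big)+se,$$
which is (3.2). □

**Lemma 3.3.** *Let $C$ be bounded and uniformly smooth. Let $\{x_n\}\subset C$, $z\in C$, let $\mathcal U$ be a free ultrafilter, and put $\rho=\lim_{\mathcal U}d(x_n,z)$. Suppose that*
$$\lim_{\mathcal U}d(f_sx_n,z)\ge\rho\quad\text{and}\quad\lim_{\mathcal U}d(x_n,f_sz)\ge\rho,\qquad\forall s\in[0,1]. \tag{3.3}$$

(a) *We have $\lim_{\mathcal U}d(f_sx_n,f_sz)=\rho$ for all $s\in[0,1]$.*

(b) *If $C$ is CAT(−1), then $\rho=0$ or $fz=z$.*

*Proof.* (a) Let $D>\operatorname{diam}C$. The function $\chi(s)=\lim_{\mathcal U}d(f_sx_n,f_sz)^2$ is convex, and $\chi(s)\le\chi(0)=\rho^2$. Apply (2.2) with $x=x_n$, $x'=f_sx_n$, $y=z$ and $y'=f_sz$. By (3.3), this gives $\chi(s)\ge\rho^2-\omega(sD)$. So the right derivative of $\chi$ at $0$ is nonnegative, and $\chi$ is constant.

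(b) Suppose that $\rho>0$ and $a=d(z,fz)>0$. Put
$$b=\lim_{\mathcal U}d(x_n,fx_n),\qquad A=\lim_{\mathcal U}d(x_n,fz),\qquad B=\lim_{\mathcal U}d(fx_n,z).$$
From (2.5) and (3.3),
$$\big(\sinh a-\sinh((1-s)a)\big)\cosh\rho\le\sinh(sa)\cosh A.$$
Divide by $sa$ and let $s\downarrow0$. As $\theta\mapsto\cosh\sqrt\theta$ is strictly convex, we get
$$\cosh A\ge\cosh a\cosh\rho=\tfrac12\big(\cosh(a+\rho)+\cosh(a-\rho)\big)>\cosh\sqrt{a^2+\rho^2}.$$
Thus $A^2>a^2+\rho^2$. Similarly, (2.3) and (3.3) give $\rho^2\le(1-s)\rho^2+sB^2-s(1-s)b^2$, whence $B^2\ge b^2+\rho^2$. But (2.4) and the nonexpansiveness of $f$ give $A^2+B^2\le2\rho^2+a^2+b^2$, a contradiction. □

**Theorem 3.1.** *Let $C$ be uniformly convex with $\operatorname{diam}C\le D$, and let $f,T_1,\dots,T_N$ be nonexpansive with $\Omega\neq\emptyset$. Algorithm 3.1 uses at most $\max\{m+1,(L+1)(k+1)\}$ sweeps. Its output satisfies $r(\hat x)\le2\eta$ and*
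$$d(\hat x,y)\le d(f_s\hat x,y)+\frac{8Ds}m,\qquad\forall y\in\Omega,\ \forall s\in[0,1]. \tag{3.4}$$
*In particular, $G(\hat x)\le8D^2/m$.*

*Proof.* One sweep at $x$ gives both $r(x)$ and $U_tx$, and the count follows. Write $\psi=\psi(D,\eta)$. By Lemma 2.1,
$$d\big(w_i(t'),U_{t'}w_i(t')\big)<\frac{4D}k\le\frac\psi{2N},\qquad\forall i\ge k,\ \forall t'\in[0,\tfrac12]. \tag{3.5}$$
Let $x=w_j(t)$ be the point selected by the algorithm, and let $e=d(x,\hat x)$.

We first prove (3.4). By construction, either $r(x)\ge\eta$, or $t=\frac12$ and $j=m$. In the first case, Lemma 3.1 and (3.5) give
$$(1-t)\Delta(x,y)\ge\frac\psi{2N}>e,\qquad\forall y\in\Omega.$$
The right side of (3.2) is then nonpositive, however small $t$ may be. In the second case it is at most $2se\le8Ds/m$, by Lemma 2.1. This proves (3.4). The bound on $G$ follows because $d(\hat x,y)+d(f_s\hat x,y)\le2D$.

Next we show that
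$$r(x)\le\eta+\frac{4D}k. \tag{3.6}$$
In case (A), either $r(x)<\eta$, or $j>k$ and $r(w_{j-1}(\frac12))<\eta$. In the latter situation (3.6) follows from $d(w_j(\frac12),w_{j-1}(\frac12))\le2D/k$.

In case (B), note first that $r(w_k(0))<\eta$. Otherwise Lemma 3.1 would give $d(w_k(0),Ww_k(0))\ge\psi/N$, contrary to (3.5). Hence $r(w_k(a))<\eta$ throughout the bisection. For $v,v'\in C$ we have
$$d(U_av,U_bv')\le d(v,v')+(b-a)D,$$
so induction in (3.1) yields $d(w_k(a),w_k(b))\le kD(b-a)$. At the end, $b-a=2^{-L-1}\le1/(2k^2)$. Therefore $r(x)\le\eta+D/k$, and (3.6) holds.

Finally, $\psi\le\eta/2$ implies $k\ge16D/\eta$. By (3.5) and (3.6),
$$r(\hat x)\le r(x)+2e\le\eta+\frac{12D}k\le2\eta.\qquad\square$$

**Remark 3.1.** Let $\psi$ be of power type $q$, and let a large budget of $n$ sweeps be given. Take $m=n-1$ and $\eta=c'D(N\log n/n)^{1/q}$, where $c'$ is a sufficiently large constant depending on the modulus. Then $(L+1)(k+1)\le n$, and
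$$r(\hat x)\le2c'D\Big(\frac{N\log n}n\Big)^{1/q},\qquad G(\hat x)\le\frac{8D^2}{n-1}.$$

We turn to convergence. The use of a minimizer of $\phi$ in the next proof goes back to Reich [18].

**Theorem 3.2.** *Let $C$ be bounded, uniformly convex and uniformly smooth, and let $f,T_1,\dots,T_N$ be nonexpansive with $\Omega\ne\emptyset$. Let $x_n$ be the output of Algorithm 3.1 with parameters $D_n,\eta_n,m_n$, where $D_n=D\ge\operatorname{diam}C$ and $\eta_n\to0$.*

(i) *The asymptotic centre of $\{x_n\}$ along any free ultrafilter solves (1.1).*

(ii) *If $C$ is a subset of a uniformly convex and uniformly smooth Banach space, then $x_n-fx_n\to z-fz$ in norm for every solution $z$ of (1.2).*

(iii) *If $f$ is a contraction, then (1.1) has a unique solution and $\{x_n\}$ converges strongly to it.*

(iv) *If $C$ is CAT(−1), then $\{x_n\}$ converges strongly to a solution of (1.1).*

*Assertion (iii) also holds for unbounded $C$, provided that $D_n\to\infty$ and $\eta_n\to0$.*

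*Proof.* Since $m_n\ge16D_n/\eta_n$, Theorem 3.1 gives
$$r(x_n)\le2\eta_n,\qquad d(x_n,y)\le d(f_sx_n,y)+\eta_n,\qquad\forall y\in\Omega,\ \forall s\in[0,1]. \tag{3.7}$$
Fix a free ultrafilter $\mathcal U$, and let $\phi$ and $z$ be as in Lemma 2.2. Then $z\in\Omega$. Condition (3.3) holds for $\{x_n\}$ and $z$, by (3.7) and the minimality of $\phi(z)$. It also holds for any two solutions of (1.1), one of them being viewed as a constant sequence.

(i) Let $v\in\Omega$. Apply (2.2) with $x=x_n$, $x'=f_sx_n$, $y=v$ and $y'=f_sv$. Using (3.7) and the nonexpansiveness of $f_s$, we obtain
$$\phi(f_sv)^2\le\phi(v)^2+\omega(sD). \tag{3.8}$$
Suppose that $z$ is not a solution. Then $d(f_\sigma z,y)<d(z,y)$ for some $y\in\Omega$ and $\sigma\in(0,1]$. By continuity in $v$ and convexity in $s$, there are $c>0$ and a neighbourhood $V$ of $z$ such that
$$d(f_sv,y)\le d(v,y)-cs,\qquad\forall v\in V,\ \forall s\in(0,\sigma]. \tag{3.9}$$

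Fix $s\in(0,\sigma]$ and put $v_0=z$. Given $v_j\in\Omega$, consider the set
$$\{v\in C:\ d(v,y)\le d(f_sv_j,y),\ \ \phi(v)\le\phi(f_sv_j)\}.$$
It is nonempty, closed and convex. It is invariant under each $T_i$, hence under $W$. By Lemma 2.2(c) and Lemma 3.1, it contains a point $v_{j+1}\in\Omega$.

Let $K=\lceil2D/(cs)\rceil$. By (3.8), $\phi(v_j)^2\le\phi(z)^2+K\omega(sD)$ for $j\le K$. Since $K\omega(sD)\to0$ as $s\downarrow0$, Lemma 2.2(a) shows that $v_0,\dots,v_K\in V$ when $s$ is small. Then (3.9) gives $d(v_K,y)\le D-Kcs<0$, which is absurd.

(ii) By Lemma 3.3(a) with $s=0,\frac12,1$, the norms of $x_n-z$, of $fx_n-fz$ and of their mean have the same limit along $\mathcal U$. Uniform convexity gives
$$\lim_{\mathcal U}\|(x_n-fx_n)-(z-fz)\|=0.$$
The same argument, applied to two solutions, shows that $I-f$ is constant on the solution set. As $z$ is a solution and $\mathcal U$ is arbitrary, (ii) follows.

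(iii) Let $\tau<1$ be the coefficient of $f$. Lemma 3.3(a) with $s=1$ gives $\rho\le\tau\rho$, so $\rho=0$. Applied to two solutions, this proves uniqueness. Applied to $\{x_n\}$, it shows that $x_n$ tends to the solution along every free ultrafilter. Hence the sequence converges.

(iv) If $F(f)\cap\Omega=\emptyset$, then Lemma 3.3(b) gives $\rho=0$, and we conclude as in (iii). Otherwise take $y\in F(f)\cap\Omega$. By Lemma 3.1, every $x$ with $r(x)\ge\eta_n$ satisfies
$$d(U_{1/2}x,y)\le\tfrac12d(Wx,y)+\tfrac12d(fx,y)\le d(x,y)-\frac{\psi(D,\eta_n)}{2N}.$$
By (3.5), no point $w_j(\frac12)$ with $j\ge k$ can satisfy this. So the algorithm follows (A) to the end, and $x_n=U_{1/2}w_{m_n}(\frac12)$. Since $y\in F(U_{1/2})$ and $m_n\to\infty$, Lemma 2.3 shows that $\{x_n\}$ converges. Its limit is a solution by (i).

Finally, let $C$ be unbounded, let $f$ be a contraction with coefficient $\tau$, and let $D_n\to\infty$. Fix $y_0\in\Omega$. Every closed ball $B$ about $y_0$ of radius at least $\max\{d(u,y_0),\,d(fy_0,y_0)/(1-\tau)\}$ is convex, contains $u$, and is invariant under $f,T_1,\dots,T_N$. Thus the algorithm runs inside $B$. For large $n$ we have $D_n\ge\operatorname{diam}B$, so (3.7) holds for $y\in\Omega\cap B$. The proofs of (i) and (iii) used no other property of the sequence. Hence $x_n$ converges to the unique solution of the problem on $B$. Since $B$ can be arbitrarily large, the limit is the unique solution of (1.1). □

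**Remark 3.2.** In a Hilbert space, (iii) is the conclusion of [1, Theorem 3.1], obtained here for a different algorithm. For bounded $C$, assertion (ii) extends it to all nonexpansive $f$, because a contraction with coefficient $\tau$ satisfies $(1-\tau)\|x-z\|\le\|(x-fx)-(z-fz)\|$.

The statement in [1] needs a further restriction on its relaxation parameters $\delta_n^i$. In the notation of that paper, take $C=\mathbb R$, $N=1$, $T_1=0$, $f\equiv1$ and $\delta_n^1=2^{-n-1}$. Then $x_{n+1}=\alpha_n+(1-\alpha_n)x_n+O(2^{-n})$, so $x_n\to1$, although $\Omega=\{0\}$.

We now ask whether any method can do better than Theorem 3.1. For a Banach space $X$, let $Q_N(\eta,\varepsilon)$ be the least $n$ with the following property. For each nonempty closed convex $C\subset X$ of diameter at most one, there is a possibly randomized algorithm which, for all nonexpansive $f,T_1,\dots,T_N:C\to C$ with $\Omega\ne\emptyset$, uses at most $n$ sweeps and returns $x\in C$ such that
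$$r(x)\le\eta\quad\text{and}\quad G(x)\le\varepsilon$$
with probability at least $\frac12$. The algorithm knows $X$ and $C$, and it may choose its points in $C$ adaptively in any way.

We write $|\cdot|_q$ for the $\ell^q$ norm. We say that $\ell^q$ is *finitely representable* in $X$ if, for every $M$ and every $\lambda\in(0,1)$, the space $\mathbb R^M$ can be identified with a subspace of $X$ on which $\lambda|x|_q\le\|x\|\le|x|_q$.

**Theorem 3.3.** *Let $2\le q<\infty$. Let $X$ be a Banach space whose modulus of convexity is of power type $q$ and in which $\ell^q$ is finitely representable. Put*
$$\Lambda_1=\min\{\eta^{-q},(\eta\varepsilon)^{-1}\},\qquad\Lambda_N=\eta^{-q}\quad(N\ge2).$$
*There are constants $c_1,c_2>0$, depending only on $X$, $q$ and $N$, such that for all sufficiently small $\eta,\varepsilon>0$,*
$$c_1\Big(\frac1\varepsilon+\Lambda_N\Big)\le Q_N(\eta,\varepsilon)\le c_2\Big(\frac1\varepsilon+\Lambda_N\log\frac1\eta\Big).$$
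*The upper bound is achieved by deterministic methods. The hypotheses hold for every infinite-dimensional $L^p$, $1<p<\infty$, with $q=\max\{p,2\}$.*

*Proof.* Such an $L^p$ contains $\ell^p$ isometrically, and $\ell^2$ is finitely representable in every infinite-dimensional Banach space by Dvoretzky's theorem [6]. This gives the last assertion.

Run Algorithm 3.1 with $D=1$, with $\eta/2$ in place of $\eta$, and with $m=\max\{k,\lceil8/\varepsilon\rceil\}$. Here $k=O(\eta^{-q})$, so Theorem 3.1 gives $Q_N=O(\varepsilon^{-1}+\eta^{-q}\log(1/\eta))$.

For $N=1$ we may instead fix $t=\eta/4$ and $j=\lceil32/(\eta\varepsilon)\rceil$, and return $w=U_tx$, where $x=w_j(t)$. By Lemma 2.1, $e=d(x,w)\le\eta\varepsilon/8$. Since $r(x)=2d(x,Wx)\le2(e+t)$, we get $r(w)\le4e+2t\le\eta$ for $\varepsilon\le1$. Lemma 3.2 gives $G(w)\le e/t\le\varepsilon$. Hence also $Q_1=O((\eta\varepsilon)^{-1})$, and the upper bound follows.

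The lower bound is proved in the next section. □

## 4. Examples

Our examples are worst-case instances. They use a chain that reveals one coordinate per evaluation, an idea that goes back to [15]; see [5, 16] for a single fixed point equation. Flat pieces that defeat randomized methods appear in [23], and almost Euclidean sections are used to transfer lower bounds in [9].

Let $X$ and $q$ be as in Theorem 3.3. Fix integers $n\ge0$ and $1\le\nu\le n+1$, and put
$$h=\frac1{4(n+1)^{1/q}},\qquad\gamma=\frac h{2(n+1)},\qquad\beta=\frac1{2\nu^{1/q}},\qquad\kappa=\frac{(h/4)^q}{4q},\qquad\lambda=1-\kappa.$$
Note that $2h\le\beta$ and $\kappa\le1/(4(n+1))$. Choose an integer $M>n+2(n+1)^2(2\gamma)^{-q}$, and identify $\mathbb R^{M+\nu}$ with a subspace of $X$ on which $\lambda|x|_q\le\|x\|\le|x|_q$. Let
$$C=\big\{x=(\xi;\zeta)\in[0,\infty)^M\times[0,\beta]^\nu:\ |\xi|_q\le\tfrac12\big\}.$$
For $x,x'\in C$ we have $|x-x'|_q^q\le3\cdot2^{-q}<1$. So $C$ has diameter at most one in both norms.

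Put $h_i=h\big(2-\frac{i-1}{n+1}\big)$ for $1\le i\le n+2$, so that $h_1=2h$ and $h_{n+2}=h$. Define
$$\varphi_i(a)=\min\big\{h_{i+1},\,\lambda\max\{a-\gamma,0\}\big\},\qquad1\le i\le n+1.$$
Each $\varphi_i$ is $\lambda$-Lipschitz and vanishes on $[0,\gamma]$. Moreover $\varphi_i(h_i)=h_{i+1}$, because $\lambda(h_i-\gamma)\ge h_i-\gamma-2h\kappa\ge h_{i+1}$.

Given an injection $\pi:\{1,\dots,n+1\}\to\{1,\dots,M\}$, define $P\xi\in\mathbb R^M$ by
$$(P\xi)_{\pi(1)}=h_1,\qquad(P\xi)_{\pi(i+1)}=\varphi_i(\xi_{\pi(i)})\quad(1\le i\le n),$$
the other coordinates being zero. Set
$$\begin{aligned}Tx&=\big(P\xi;\ \varphi_{n+1}(\xi_{\pi(n+1)}),\ h+\lambda(\zeta_1-h),\ \dots,\ h+\lambda(\zeta_{\nu-1}-h)\big),\\ T'x&=(P\xi;\ h,\dots,h).\end{aligned}$$
Both mappings send $C$ into $C$, since $|P\xi|_q\le2h(n+1)^{1/q}=\frac12$ and $h\le\beta$. In each of them, every coordinate of the image is constant or is a $\lambda$-Lipschitz function of one coordinate of $x$, and no coordinate of $x$ is used twice. So $T$ and $T'$ are $\lambda$-Lipschitz for $|\cdot|_q$, and hence nonexpansive in $X$. Both fix the point $x^*$ with $\xi_{\pi(i)}=h_i$ for $1\le i\le n+1$, all other coordinates of $\xi$ zero, and $\zeta=(h,\dots,h)$.

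**Lemma 4.1.** *Consider a randomized algorithm that evaluates $T$ and $T'$ at no more than $n$ points of $C$ and returns $x=(\xi;\zeta)\in C$. There is an injection $\pi$ such that, with probability greater than $\frac12$,*
$$\xi_{\pi(n+1)}\le\gamma. \tag{4.1}$$

*Proof.* We may assume that exactly $n$ points are evaluated, and we regard the output as point number $n+1$. Choose $\pi$ uniformly at random. Consider a modified run in which the $j$th answer is computed with $\varphi_i$ replaced by $0$ for all $i\ge j$. That answer involves only $\pi(1),\dots,\pi(j)$. So the $j$th point $(\xi^j;\zeta^j)$ of the modified run is determined by $\pi(1),\dots,\pi(j-1)$ and the random choices of the algorithm.

At most $(2\gamma)^{-q}$ coordinates of $\xi^j$ exceed $\gamma$. Hence, for $i\ge j$, the event $\xi^j_{\pi(i)}>\gamma$ has probability at most $(2\gamma)^{-q}/(M-n)$. There are at most $(n+1)^2$ such events. By the choice of $M$, the probability that none occurs is greater than $\frac12$. In that case the modified answers are the true ones, the two runs coincide, and (4.1) holds. Averaging over $\pi$ completes the proof. □

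**Lemma 4.2.** *Let $x^*\in\Omega$, $s\in(0,1]$, and let $x,x'\in C$ satisfy $|f_sx-x'|_q\le\kappa$. If $E=|x-x^*|_q^q-|x'-x^*|_q^q$ is at least $(h/4)^q$, then $G(x)\ge E/(2qs)$.*

*Proof.* Let $A=|x-x^*|_q$ and $B=|x'-x^*|_q$. Since $B\le A\le1$ and $q\ge2$, the mean value theorem gives $E\le\frac q2(A^2-B^2)$. As $C$ has diameter at most one, $\|x-x^*\|^2\ge A^2-2\kappa$ and $\|f_sx-x^*\|^2\le B^2+2\kappa$. Therefore
$$2sG(x)\ge\frac{2E}q-4\kappa\ge\frac Eq.\qquad\square$$

In the next three examples, $x\in C$ is any point satisfying (4.1).

**Example 4.1.** Let $\nu=1$, $T_1=\dots=T_N=I$ and $f=T'$. Then
$$|fx-x^*|_q^q\le\sum_{i=1}^n|\xi_{\pi(i)}-h_i|^q,\qquad|\xi_{\pi(n+1)}-h_{n+1}|\ge h_{n+1}-\gamma\ge h.$$
Lemma 4.2 applies with $s=1$, $x'=fx$ and $E\ge h^q$. It gives $G(x)\ge h^q/(2q)$.

**Example 4.2.** Let $N\ge2$, $\nu=1$, $T_1=T$, $T_2=\dots=T_N=T'$ and $f\equiv0$. By (4.1), $|Tx-T'x|_q=h$. Hence $r(x)\ge\lambda h/2\ge h/4$.

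**Example 4.3.** Let $N=1$, $T_1=T$ and $f(\xi;\zeta)=(\lambda\xi;\beta,\dots,\beta)$. This $f$ maps $C$ into $C$ and is nonexpansive in $X$. With $\sigma=\nu^{1-1/q}$, we claim that
$$r(x)\le\frac h{8\sigma}\quad\Longrightarrow\quad G(x)\ge\frac{\sigma h^{q-1}}{2q\,4^q}. \tag{4.2}$$

Assume the bound on $r(x)$, and let $\rho_1,\dots,\rho_\nu$ be the last $\nu$ coordinates of $x-Tx$. Hölder's inequality gives $\sum_j|\rho_j|\le\sigma r(x)/\lambda\le h/4$. Put $v_j=h-\zeta_j$. By (4.1) and the definition of $T$,
$$v_1=h-\rho_1,\qquad v_{j+1}=\lambda v_j-\rho_{j+1}.$$
Thus $v_j\ge\lambda^nh-h/4\ge h/2$, that is, $0\le\zeta_j\le h/2$ for all $j$.

Take $s=h/(2\beta)$. Passing from $x$ to $f_sx$ increases $\zeta_j$ by $s(\beta-\zeta_j)\in[h/4,h/2]$. It therefore decreases $|h-\zeta_j|^q$ by at least $(h/4)^q$. Let $x'$ have the first $M$ coordinates of $x$ and the last $\nu$ coordinates of $f_sx$. Then $|f_sx-x'|_q\le\kappa$ and $E\ge\nu(h/4)^q$. Since $2\beta\nu=\sigma$, Lemma 4.2 gives (4.2).

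*Proof of the lower bound in Theorem 3.3.* Let $n=Q_N(\eta,\varepsilon)$, and recall that $h^q=4^{-q}/(n+1)$. In each of the examples, a sweep reveals no more about $\pi$ than the values of $T$ and $T'$. By Lemma 4.1, for a suitable $\pi$ there is an output that satisfies $r(x)\le\eta$, $G(x)\le\varepsilon$ and (4.1) together. Below, $c$ denotes positive constants depending only on $q$.

Example 4.1 gives $n+1\ge c/\varepsilon$. For $N\ge2$, Example 4.2 gives $n+1\ge c\eta^{-q}$.

Let $N=1$. If $\eta>h/8$, then again $n+1\ge c\eta^{-q}$. Otherwise let $\nu\le n+1$ be the largest positive integer with $\sigma=\nu^{1-1/q}\le h/(8\eta)$. By (4.2),
$$\varepsilon\ge\frac{\sigma h^{q-1}}{2q\,4^q}.$$
If $\nu=n+1$, then $\sigma h^{q-1}=4^{1-q}$, which is impossible for small $\varepsilon$. So $\nu\le n$, and $2\sigma\ge(\nu+1)^{1-1/q}>h/(8\eta)$. It follows that $\eta\varepsilon\ge h^q/(32q\,4^q)$, that is, $n+1\ge c/(\eta\varepsilon)$.

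In all cases $n+1\ge c\max\{1/\varepsilon,\Lambda_N\}$. For small $\varepsilon$ this forces $n\ge1$, and the lower bound follows. □

The last example shows that uniform convexity cannot simply be omitted, even in a space isomorphic to a Hilbert space.

**Example 4.4.** Let $X=\mathbb R\times\ell^2$ with the norm $\max\{|a|,|\xi|_2\}$, let $C$ be its unit ball, and let $f\equiv0$. For a unit basis vector $e_i$ of $\ell^2$, put
$$T_1(a,\xi)=(0,\xi),\qquad T_2(a,\xi)=\big(\min\{\tfrac12,|\xi-e_i|_2\},\,\xi\big).$$
These mappings are nonexpansive, and $\Omega=\{(0,e_i)\}$. Run a deterministic algorithm for $n$ sweeps against the answers $T_2(a,\xi)=(\frac12,\xi)$. Each of its $n+1$ points, including the output, has $|\xi-e_i|_2<\frac12$ for at most one $i$. For every remaining $i$ the answers were correct, and the output has $r\ge\frac14$. So no deterministic method has a uniform rate for the residual on $C$.

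**Remark 4.1.** In Example 4.2 the mapping $f$ is constant. Hence, for $N\ge2$ in the spaces of Theorem 3.3, the exponent $1/q$ of the residual cannot be improved even for contractions $f$, the class considered in [1]. We do not know whether the logarithm in Theorem 3.3 can be removed.

## References

[1] A. Bnouhachem, Q.H. Ansari, J.-C. Yao, *Strong convergence algorithm for hierarchical fixed point problems of a finite family of nonexpansive mappings*, Fixed Point Theory, **17**(2016), 47-62.

[2] R.I. Boţ, E. Chenchene, E.R. Csetnek, D.A. Hulett, *Fast diagonal methods for hierarchical variational inequalities*, arXiv:2612.45819.

[3] M.R. Bridson, A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, Berlin, 1999.

[4] H. Cheval, U. Kohlenbach, L. Leuştean, *On modified Halpern and Tikhonov-Mann iterations*, J. Optim. Theory Appl., **197**(2023), 233-251.

[5] J.P. Contreras, R. Cominetti, *Optimal error bounds for non-expansive fixed-point iterations in normed spaces*, Math. Program., **199**(2023), 343-374.

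[6] A. Dvoretzky, *Some results on convex bodies and Banach spaces*, Proc. Internat. Sympos. Linear Spaces, Jerusalem, 1961, 123-160.

[7] P. Dvurechensky, M. Marschner, S. Shtern, M. Staudigl, *Extragradient methods with complexity guarantees for hierarchical variational inequalities*, arXiv:2512.20791.

[8] M. Edelstein, *The construction of an asymptotic center with a fixed-point property*, Bull. Amer. Math. Soc., **78**(1972), 206-208.

[9] C. Guzmán, A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, **31**(2015), 1-14.

[10] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73**(1967), 957-961.

[11] J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces II*, Springer, Berlin, 1979.

[12] P.E. Maingé, A. Moudafi, *Strong convergence of an iterative method for hierarchical fixed-point problems*, Pacific J. Optim., **3**(2007), 529-538.

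[13] V.A. Morozov, *On the solution of functional equations by the method of regularization*, Soviet Math. Dokl., **7**(1966), 414-417.

[14] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241**(2000), 46-55.

[15] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] J. Park, E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. 39th International Conference on Machine Learning, 2022.

[17] P. Pinto, *Nonexpansive maps in nonlinear smooth spaces*, Trans. Amer. Math. Soc., **377**(2024), 6379-6426.

[18] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl., **75**(1980), 287-292.

[19] S. Sabach, S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim., **27**(2017), 640-660.

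[20] S. Saejung, *Halpern's iteration in CAT(0) spaces*, Fixed Point Theory Appl., **2010**(2010), Article ID 471781.

[21] S. Samadi, F. Yousefian, *Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities*, arXiv:2307.12511.

[22] R. Wangkeeree, P. Preechasilp, *Viscosity approximation methods for nonexpansive mappings in CAT(0) spaces*, J. Inequal. Appl., **2013**(2013), Article ID 93.

[23] B. Woodworth, N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems, **29**(2016).

[24] H.K. Xu, *Viscosity approximation methods for nonexpansive mappings*, J. Math. Anal. Appl., **298**(2004), 279-291.

[25] H.K. Xu, *Viscosity method for hierarchical fixed point approach to variational inequalities*, Taiwanese J. Math., **14**(2010), 463-478.

[26] H. Zhang, L. Chen, J. Xu, J. Zhang, *Functionally constrained algorithm solves convex simple bilevel problems*, arXiv:2409.06530.
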